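# Policy Classification Can Need a Quadratic Horizon: Tight Limits on Action-Free Recovery of the Endogenous State

Claude

*Autonomous unpublished manuscript*

## Abstract

CARDPol learns a representation from action-free video by predicting which policy generated two frames at most $K$ steps apart. Under suitable assumptions, every exact minimizer of its loss determines the endogenous state. We determine, up to constant factors, how large $K$ may have to be and the exponent governing how nearly the loss must be minimized. We use the setting of that guarantee: finite spaces, stationary data, a positive exogenous chain, noise-independent policies of full support, and unrestricted classifiers. With $n$ endogenous states, $K=n^2$ achieves everything that any larger horizon or number of frames can. If the policies are diverse and their transition probabilities are multiples of $1/L$, excess loss bounds decoding error up to a factor $L^{O(n^2)}$, for a fixed number of policies and fixed noise. Both bounds are tight. We give a deterministic four-action environment and two policies for which every minimizer at $K=n^2$ determines the state. Yet an encoder with **six values** is exactly optimal for all $K\le n^2/12$, and is within $2^{-n^2/6}$ of optimal for every $K$. A second example needs a quadratic horizon in an environment of diameter one, where action labels need only one step.

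## 1 Introduction

Video of agents acting in an environment is easier to obtain than their actions, but it mixes what the agents control with background processes that they do not. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) calls these parts the endogenous and exogenous states. Rudolph et al. (2026) propose to separate them using the identity of the policy behind each video. Their method, CARDPol, trains an encoder and a classifier to recover this identity from two frames at most $K$ steps apart. They prove that every exact minimizer of the loss determines the endogenous state, provided the policies satisfy a diversity condition at horizon $K$.

This guarantee gives no bound on $K$ and does not cover approximate minimizers. One might hope that a short horizon already forces most of the state into the representation, or that a nearly optimal encoder is nearly correct when the policies differ substantially. We show that neither holds in general.

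Consider a runner on a circular track who carries a switch and can shorten each lap by one step. Two policies take the shortcut equally often but flip the switch differently, especially at the finish line. Given two frames, the policy posterior depends only on the two switch settings, the elapsed time, and the number of laps completed. On a track of length $q$, the lap count can be read from the elapsed time and the third of the track that the runner occupies in each frame. This remains true for $q^2/3$ steps, until enough shortcuts could have accumulated to hide a whole lap. Only then does the exact position matter to the classifier, and by then the switch has almost forgotten its initial setting.

We turn this picture into a lower bound and prove a matching upper bound. Both hold under the assumptions of Rudolph et al., restated in Section 3. We also construct an example with nearly uniform transitions, showing that neither diameter nor mixing time bounds the required horizon.

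## 2 Related Works

**Learning from Distinct Policies.** Misra et al. (2024) prove hardness results for learning Ex-BMDP representations from video alone. CRAFT (Levine et al., 2025) avoids them by comparing two agents. It has polynomial sample complexity for deterministic, episodic dynamics with a common start state, under a one-step separation condition on the agents. CARDPol (Rudolph et al., 2026) allows stochastic dynamics and uses a shared encoder, but its guarantee is qualitative. To our knowledge, no bounds on its horizon or stability were known.

**Horizons with Action Labels.** Multi-step inverse models predict an action from two frames (Lamb et al., 2023; Islam et al., 2023). The work closest to ours is Levine et al. (2024). For deterministic aperiodic dynamics of diameter $D$, they show that horizon $2D^2+D$ suffices for such models and that order $D^2$ can be necessary. Their obstruction is that two states may have no common ancestor at any short distance. With policy labels we find failures of a different kind. A constant-size encoder can stay optimal for quadratically many steps, and a quadratic horizon can be needed even when $D=1$.

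**Powers of Nonnegative Matrices.** Our track is the extremal primitive graph of Wielandt (1950). It also maximizes the scrambling index, the time needed for every two states to have a common descendant (Akelbek & Kirkland, 2009). Our horizon upper bound uses the standard dimension argument for equivalence of weighted automata (Schützenberger, 1961; Tzeng, 1992). The main new contributions are the two lower-bound constructions.

## 3 Preliminaries

An observation $x\in\mathcal X$ is emitted from an endogenous state $s=\phi^*(x)\in\mathcal S$ and an exogenous state $e\in\mathcal E$. Actions affect only $s$, while $e$ evolves independently with transition matrix $T_e$. Write $n=|\mathcal S|$. Data come from policies $\pi_1,\dots,\pi_N$. The following assumptions are those of Rudolph et al. (2026, appendix on theoretical guarantees), regrouped.

**Assumption 1.** The spaces are finite, each observation is emitted with positive probability by exactly one pair $(s,e)$, and all entries of $T_e$ are positive.

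Let $\mu^e$ be the stationary law of $T_e$, and put $\beta=\min_{e,e'}T_e(e,e')/\mu^e(e')>0$.

**Assumption 2.** Each policy depends only on $s$ and gives every action positive probability. The induced chain $P_i$ on $\mathcal S$ is irreducible and aperiodic, with stationary law $\mu_i$. Trajectories of $\pi_i$ start from $\mu_i\otimes\mu^e$.

In particular, for each $k$ the matrices $P_i^k$ all have the same zero pattern.

**Assumption 3 (diversity at horizon $K$).** For all distinct $s,s'$ there are a state $u$, a lag $k\le K$, and policies $i,j$ with
$$P_i^k(u,s)P_j^k(u,s')\ne P_i^k(u,s')P_j^k(u,s).\tag{1}$$

This is the original ratio condition with denominators cleared. By the common zero pattern, (1) implies that both states are reachable from $u$ in exactly $k$ steps. We say that an instance has *resolution $L$* if every entry of every $P_i$ is a multiple of $1/L$.

**CARDPol (Rudolph et al., 2026).** Draw $i\in[N]$ and $k\in[K]$ uniformly, and draw a pair $(x_t,x_{t+k})$ under $\pi_i$. The loss of an encoder $\phi$ is
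$$\mathcal L_K(\phi)=\min_f\ \mathbb E\left[-\log f\big(i\mid\phi(x_t),\phi(x_{t+k});k\big)\right],$$
where $f$ ranges over all classifiers. Their Theorem 1 states that, under Assumptions 1–3, $\phi^*$ minimizes $\mathcal L_K$ and is a function of every minimizer.

We study the *excess loss* and the *decoding error*
$$\Delta_K(\phi)=\mathcal L_K(\phi)-\mathcal L_K(\phi^*),\qquad \operatorname{err}(\phi)=\min_\sigma\Pr[\sigma(\phi(x))\ne\phi^*(x)],$$
where $x$ is drawn from the data. More generally, the classifier may see the codes of $r+1$ frames separated by gaps $\mathbf k=(k_1,\dots,k_r)$, each at least 1. We denote the resulting excess loss by $\Delta(\phi;\mathbf k)$, so that $\Delta_K(\phi)=\frac1K\sum_{k\le K}\Delta(\phi;k)$. For a map $\kappa$ on $\mathcal S$, we also write $\kappa$ for the encoder $\kappa\circ\phi^*$.

## 4 What Policy Classification Can Guarantee

We first give the quantitative form of the recovery guarantee.

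**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\phi$ minimizes $\mathcal L_K$ for some $K\ge n^2$, then $\Delta(\phi;\mathbf k)=0$ for every $\mathbf k$.*

*(b) If Assumption 3 holds at some horizon, then it holds at horizon $n^2-n$.*

*(c) If Assumption 3 holds at some horizon and the instance has resolution $L$, then for every $K\ge n^2$ and every encoder $\phi$,*
$$\operatorname{err}(\phi)\le 4K\beta^{-1}n^6N^4\,L^{5n^2}\,\Delta_K(\phi).$$

Thus pairs at horizon $n^2$ force everything that policy classification can force. Our main result is that neither the horizon in (a) nor the exponent in (c) can be improved by more than a constant factor.

**Theorem 2.** *Let $n\ge18$ be a multiple of 6, and let $L\ge16$ be a multiple of 4. There are a deterministic endogenous system with $n$ states and four actions, two policies of resolution $L$, and a six-valued map $\kappa$ on $\mathcal S$ with the following properties. For any noise satisfying Assumption 1, stationary data satisfy Assumption 2, and:*

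*(a) Assumption 3 holds at horizon $n^2-n$. From that horizon on, every minimizer determines the state.*

*(b) $\Delta(\kappa;\mathbf k)=0$ whenever all gaps are at most $n^2/12$. In particular, $\kappa$ minimizes $\mathcal L_K$ for all $K\le n^2/12$.*

*(c) For arbitrary gaps, $\Delta(\kappa;\mathbf k)\le r^2(8/L)^{n^2/6}$. In particular, for every $K$,*
$$\Delta_K(\kappa)\le(8/L)^{n^2/6}\le L^{-n^2/24}.$$

*(d) $\operatorname{err}(\kappa)\ge1-6/(n-1)$.*

For two policies, fixed $\beta$, and $K=n^2$, the worst-case ratio of decoding error to excess loss is therefore $L^{\Theta(n^2)}$.

The effect appears at small sizes. With 60 states and $L=16$, the six-valued encoder is exactly optimal through $K=300$ and within $10^{-180}$ of optimal at every horizon. By (b), it is also exactly optimal for classifying entire videos of any length, since consecutive frames have gap one.

The track has a large diameter and mixes slowly. The next theorem shows that a long horizon can be necessary without either feature.

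**Theorem 3.** *Let $p\ge q\ge1$ be coprime, and set $n=8(p+q+1)$ and $m=8q+12$. Consider the system $\mathcal S=\mathcal A=\mathbb Z_n$, $s'=s+a$, with any noise satisfying Assumption 1 and stationary data. There are two policies with all action probabilities in $[\frac1{2n},\frac3{2n}]$, and an $m$-valued map $\kappa$, such that:*

*(a) Assumption 3 holds at horizon $pq+1$, so every minimizer of $\mathcal L_{pq+1}$ determines the state.*

*(b) $\kappa$ minimizes $\mathcal L_K$ for all $K\le pq$.*

*(c) $\Delta(\kappa;\mathbf k)\le2r^2(2/n)^{2pq}$ for arbitrary gaps.*

Here $pq\ge mn/480$. Taking $q=1$ gives a 20-valued encoder that is optimal through horizon $n/8-2$. Taking $p=q+1$ gives an encoder with $n/2+4$ values that is optimal through horizon $\frac n{16}(\frac n{16}-1)$.

Action labels behave very differently in this environment. The one-step inverse loss of $\phi^*$ is zero, while that of any $m$-valued encoder is at least
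$$H(s'\mid x,\phi(x'))\ge H(s'\mid x)-\log m\ge\log\frac{2n}{3m}.$$

All proofs are in Appendix A.

## 5 Examples

### 5.1 The Track

Let $q=n/2$ and $\rho=4/L\le\frac14$. A state is a pair $(h,b)$, with position $h\in\{0,\dots,q-1\}$ and switch $b\in\{\pm1\}$. An action is a pair $(j,\xi)\in\{0,1\}\times\{\pm1\}$, and it leads to the state $(h',\xi b)$, where
$$h'=\begin{cases}0&\text{if }h=q-1,\text{ or if }h=q-2\text{ and }j=1,\\ h+1&\text{otherwise.}\end{cases}$$

Both policies draw $j$ uniformly. Given $j$, they draw $\xi$ with the following means.

| | Move with $h'\ne0$ | Move with $h'=0$ |
|---|---|---|
| $\pi_1$ | $\rho$ | $\rho$ |
| $\pi_2$ | $-\rho$ | $-2\rho$ |

Every action probability is $(1\pm\rho)/4$ or $(1\pm2\rho)/4$. It is therefore a multiple of $1/L$ and at least $1/8$. The six-valued encoder is
$$\kappa(h,b)=(\lfloor3h/q\rfloor,\ b).$$

For $L=16$ the policies are far apart. The one-step ratio $P_2/P_1$ is $3/5$ or $5/3$ on moves with $h'\ne0$, and $2/5$ or $2$ on moves with $h'=0$. Distinct successors of any state thus have ratios differing by a factor of at least $6/5$. This is the population form of CRAFT's separation condition, with a margin independent of $n$.

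### 5.2 Two Clocks at Diameter One

We perturb the uniform transition matrix so that it carries two weak signals around cycles of lengths $q$ and $p$. The first signal depends on the policy but ignores fine details of the state. The second depends on those details but not on the policy. The details affect the policy posterior only when both signals arrive together.

Let $I=\{*,w_1,\dots,w_q,d_1,\dots,d_p\}$, and identify $\mathbb Z_n$ arbitrarily with $\{0,1\}\times I\times\{\pm1\}^2$. Fix distinct numbers $\delta_\iota\in(0,1]$ for $\iota\in I$. For $c\in\{0,1\}$ and $\iota\in I$, define vectors by their values at $t=(c',\iota',y,z)$:
$$g_{c,\iota}(t)=yz\,\mathbf 1\{c'=c,\ \iota'=\iota\},\qquad Y_c(t)=y\,\mathbf 1\{c'\ne c\},\qquad Z_c(t)=z\,\delta_{\iota'}\mathbf 1\{c'\ne c\}.$$

Label the two policies by $\theta=\pm1$. With the subscripts of $w$ and $d$ read cyclically, put
$$\begin{aligned}F_{c,*}&=\theta g_{c,w_1}+g_{c,d_1},\\ F_{c,w_j}&=g_{c,w_{j+1}}+\mathbf 1\{j=q\}\,Y_c,\\ F_{c,d_j}&=g_{c,d_{j+1}}+\mathbf 1\{j=p\}\,Z_c.\end{aligned}$$
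Define
$$M_\theta=\sum_{c,\iota}g_{c,\iota}F_{c,\iota}^\top,\qquad P_\theta=\frac1n\Big(\mathbf 1\mathbf 1^\top+\frac12M_\theta\Big),\qquad \pi_\theta(a\mid s)=P_\theta(s,s+a).$$

The encoder $\kappa$ sends $(c,d_j,y,z)$ to $(c,y)$ and gives every other state its own code. It has $8(q+1)+4=m$ values.

### 5.3 Consequences for Sample Size

On the track, choosing an encoder by comparing classification losses is statistically infeasible.

**Corollary 4.** *In Theorem 2, take $L=16$ and any $K$. There is a distribution on training examples $(k,x_t,x_{t+k},i)$ under which $\kappa$ has the smallest loss among all encoders, and which no test can distinguish from the true distribution with advantage above $1/6$ using at most $2^{n^2/6}/18$ independent examples.*

This second distribution need not come from an Ex-BMDP, so the corollary limits generic loss-based selection rather than all learners. Indeed, the data contain the missing information.

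**Proposition 5.** *In Theorem 2, take $L=16$, and let $\Phi$ be a finite class of maps $\mathcal X\to\mathcal S$ containing $\phi^*$. A learner that knows $P_1$ and $P_2$ can, with probability at least $1-\delta$, find $\hat\phi\in\Phi$ whose position coordinate has error at most $\varepsilon$. It uses $O(n^2\varepsilon^{-2}\log(2|\Phi|/\delta))$ independent policy-labeled pairs of consecutive frames.*

## 6 Limitations and Conclusion

Under the assumptions of the CARDPol guarantee, the worst-case horizon is $\Theta(n^2)$. For fixed $N$ and $\beta$, the worst-case stability constant at horizon $n^2$ and resolution $L$ is $L^{\Theta(n^2)}$. The first example shows that a constant policy separation at every state does not remove either cost. The second shows that diameter one and nearly uniform transitions do not shorten the horizon. A polynomial stability guarantee therefore needs a further assumption, such as a margin in (1), or an objective that also constrains the latent dynamics.

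These are worst-case results. The examples rely on exact equalities between the policies, and they do not predict performance on particular benchmarks. We have not found the leading constant of the horizon, which lies between $1/12$ and $1$. We also do not know whether the $\Omega(mn)$ bound of Theorem 3 is tight for positive transition matrices when $m\ll n$.

## A Theoretical Guarantees

### A.1 The Policy Posterior

Under $\pi_i$, the probability of frames $x_0,\dots,x_r$ with gaps $\mathbf k$ is $\mu_i(s_0)\prod_aP_i^{k_a}(s_{a-1},s_a)$ times an exogenous and emission factor. By Assumption 1 that factor is positive, and it does not depend on $i$. The policy posterior is therefore
$$\eta(i\mid s_0,\dots,s_r)\ \propto\ \mu_i(s_0)\prod_{a=1}^rP_i^{k_a}(s_{a-1},s_a).\tag{2}$$
It depends only on the endogenous states, so
$$\Delta(\phi;\mathbf k)=\min_f\mathbb E\,\mathrm{KL}\big(\eta(\cdot\mid s_0,\dots,s_r)\,\big\|\,f(\cdot\mid\phi(x_0),\dots,\phi(x_r))\big).\tag{3}$$
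This vanishes exactly when the posterior is a function of the codes on tuples of positive probability.

Put $J_i^k(s,t)=\mu_i(s)P_i^k(s,t)$. For a given encoder, write $s\sim s'$ if some observation of $s$ and some observation of $s'$ share a code. This relation is reflexive.

**Lemma 6.** *$\Delta(\phi;k)=0$ if and only if, for all $s\sim s'$, all $t\sim t'$, and all $i,j$,*
$$J_i^k(s,t)J_j^k(s',t')=J_j^k(s,t)J_i^k(s',t').\tag{4}$$

*Proof.* Each vector $(J_i^k(s,t))_i$ is either zero or strictly positive. It is positive exactly when every pair of observations of $s$ and $t$ has positive probability at lag $k$. If either vector in (4) is zero, the identity is automatic. Otherwise it says that the two posteriors agree. ∎

Taking the two first states equal in (4) recovers the guarantee of Rudolph et al.: under Assumption 3, a minimizer cannot give the same code to observations of distinct states.

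**Lemma 7.** *Let $N=2$ and $\mu_1=\mu_2$. On the support of $P_1^k$, write $R_k(s,t)=P_2^k(s,t)/P_1^k(s,t)$. Suppose that $R_k(s,t)$ is a function of $(k,\kappa(s),\kappa(t))$ for $k\le k_0$, and that $|\log R_k|\le\tau$ for $k>k_0$. Then $\Delta(\kappa;\mathbf k)=0$ if all gaps are at most $k_0$, and $\Delta(\kappa;\mathbf k)\le r^2\tau^2/8$ for arbitrary gaps.*

*Proof.* By (2), the posterior log-odds equal $\sum_a\log R_{k_a}(s_{a-1},s_a)$. Consider the classifier that keeps only the terms with $k_a\le k_0$. It uses only the codes, and its log-odds are wrong by at most $r\tau$. It is exact if no term is dropped. Two Bernoulli laws whose log-odds differ by $\lambda$ have KL divergence at most $\lambda^2/8$, because $\log(1+e^v)$ has second derivative at most $1/4$. Apply (3). ∎

### A.2 Proof of Theorem 1

**(a)** A minimizer satisfies (4) for $k=1,\dots,n^2$. The difference of the two sides of (4) is a fixed linear combination of two entries of $(P_i\otimes P_j)^k$. By the Cayley–Hamilton theorem it obeys a linear recurrence of order $n^2$, so it vanishes for all $k\ge1$.

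Now take $t=t'$ in (4) and let $k\to\infty$. Since $J_i^k(s,t)\to\mu_i(s)\mu_i(t)$, the vectors $(\mu_i(s))_i$ and $(\mu_i(s'))_i$ are proportional whenever $s\sim s'$. The right side of (2) equals
$$\prod_{a=1}^rJ_i^{k_a}(s_{a-1},s_a)\Big/\prod_{a=1}^{r-1}\mu_i(s_a).$$
For two tuples of positive probability with the same codes, corresponding factors are proportional as vectors in $i$. Their posteriors therefore agree, and $\Delta(\phi;\mathbf k)=0$.

**(b)** Fix $s,s',i,j$. Let $M=P_i\otimes P_j$, and let $w=\mathbf e_s\otimes\mathbf e_{s'}-\mathbf e_{s'}\otimes\mathbf e_s$, where $\mathbf e_s$ denotes a standard basis vector. Let $C$ be the $n\times n^2$ matrix selecting the coordinates $(u,u)$. Coordinate $u$ of $CM^kw$ is the difference of the two sides of (1), and $Cw=0$.

Let $V_k$ be the span of the rows of $C,CM,\dots,CM^k$. Then $\dim V_0=n$, and the spaces grow strictly until they stabilize permanently. Hence they have stabilized by $k=n^2-n$. If $CM^kw=0$ for all $k\le n^2-n$, it follows that $CM^kw=0$ for all $k$.

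**(c)** Let $\nu_s$ be the law of $\phi(x)$ given endogenous state $s$, with $e\sim\mu^e$. Define the overlap
$$O(s,s')=\sum_z\min\{\nu_s(z),\nu_{s'}(z)\}.$$
The decoder $\sigma(z)=\arg\max_s\nu_s(z)$ errs at state $s$ with probability at most $\sum_{s'\ne s}O(s,s')$. It suffices to bound each overlap.

Fix $s\ne s'$. By (b), choose $u,i,j$ and $k\le n^2-n$ satisfying (1). The two sides of (1) differ by at least $L^{-2k}$. For every policy $l$, some state has stationary mass at least $1/n$ and reaches $u$ within $n-1$ steps. Thus $\mu_l(u)\ge L^{-(n-1)}/n$. Writing $\bar J=\frac1N\sum_lJ_l^k$, we obtain
$$L^{-n^2}/n\le\bar J(u,s),\ \bar J(u,s')\le1.$$

Let $\eta$ and $\eta'$ be the lag-$k$ posteriors at $(u,s)$ and $(u,s')$. Since $\eta_l=J_l^k(u,s)/(N\bar J(u,s))$, and similarly for $\eta'$,
$$\|\eta-\eta'\|_1\ge|\eta_i\eta'_j-\eta'_i\eta_j|\ge\frac{\mu_i(u)\mu_j(u)L^{-2k}}{N^2}\ge\gamma:=\frac{L^{-2n^2}}{n^2N^2}.$$
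By Pinsker's inequality and the triangle inequality, every prediction $f$ satisfies
$$\mathrm{KL}(\eta\|f)+\mathrm{KL}(\eta'\|f)\ge\gamma^2/4.$$

We have $T_e^k(e,e')\ge\beta\mu^e(e')$ for all $k\ge1$. So for each observation $x$ of $u$ and each code $z$,
$$\Pr[x_0=x,\ s_1=s,\ \phi(x_1)=z]\ge\Pr[x\mid u]\;\bar J(u,s)\,\beta\,\nu_s(z),$$
and likewise for $s'$. The classifier makes the same prediction on these two disjoint events. Summing their contributions to (3) over $x$ and $z$ gives
$$K\Delta_K(\phi)\ge\Delta(\phi;k)\ge\beta\,\frac{L^{-n^2}}n\,\frac{\gamma^2}4\,O(s,s')=\frac{\beta\,O(s,s')}{4n^5N^4L^{5n^2}}.$$
Summing over the fewer than $n$ choices of $s'$ proves the claim. ∎

### A.3 Proof of Theorem 2

Under both policies, the position is a Markov chain with the same matrix $W$. This chain is irreducible and has cycles of lengths $q$ and $q-1$, so it is aperiodic. Either switch value can follow any move, so the full chains are also irreducible and aperiodic.

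The stationary law $\omega$ of $W$ gives mass $1/(2q-1)$ to position $q-1$ and mass $2/(2q-1)$ to each other position. By the symmetry $b\mapsto-b$,
$$\mu_1(h,b)=\mu_2(h,b)=\omega(h)/2\le1/(n-1).$$
A decoder for $\kappa$ outputs at most six states, which proves **(d)**.

For a path of positions $h_0,\dots,h_k$, let $\ell$ be the number of indices $1\le t\le k$ with $h_t=0$. Given the path, the signs $\xi$ are independent. Their product has mean $\rho^k$ under $\pi_1$ and mean $(-\rho)^k2^\ell$ under $\pi_2$. Put $m_k(h,h')=\mathbb E[2^\ell\mid h_0=h,\ h_k=h']$, where the expectation is under $W$. Then
$$R_k\big((h,b),(h',b')\big)=\frac{1+bb'(-\rho)^k\,m_k(h,h')}{1+bb'\rho^k}.\tag{5}$$

**The lap count is determined up to lag $k_0=q^2/3=n^2/12$.** A step changes the position by $+1$, except that a step into $0$ changes it by $1-q$ or $2-q$. So every path of length $k$ from $h$ to $h'$ satisfies
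$$(q-1)\ell\le k+h-h'\le q\ell.\tag{6}$$

Suppose a second path of length $k$ runs from $g$ to $g'$ and has at least $\ell+1$ laps. Suppose also that $g$ lies in the same third of the track as $h$, and $g'$ in the same third as $h'$. Applying (6) to both paths gives
$$(q-1)(\ell+1)-q\ell\le(g-h)+(h'-g')\le2q/3-2.$$
Hence $\ell\ge q/3+1$. Applying (6) to the second path once more, and using $g-g'\le q-1$,
$$k\ge(q-1)(\ell+1)-(q-1)\ge(q-1)(q/3+1)>q^2/3.$$
For $k\le k_0$, the lap count is therefore determined by $k$ and the thirds containing the endpoints. By (5), $R_k$ is a function of $k$ and the two codes.

**The remaining lags carry little information.** Since $\ell\le k$, both correlation terms in (5) have absolute value at most $(2\rho)^k\le\frac12$. Using $|\log(1+v)|\le2|v|$ for $|v|\le\frac12$, we get
$$|\log R_k|\le4(2\rho)^k\le2(2\rho)^{k_0}\qquad(k>k_0).$$
Lemma 7 now gives **(b)** and the bound $\Delta(\kappa;\mathbf k)\le\frac12r^2(8/L)^{n^2/6}$. Since $8/L\le L^{-1/4}$ for $L\ge16$, this proves **(c)**.

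**Diversity holds.** Let $V$ be $W$ with column $0$ doubled, so that
$$m_k(0,h)=V^k(0,h)/W^k(0,h).$$
The matrix $V$ is primitive, with $V\ge W$ and $V\ne W$. Its Perron root $\lambda$ therefore exceeds 1. Let $v$ be its left Perron vector. For $h\ge1$, column $h$ of either matrix has the single nonzero entry $W(h-1,h)$. Thus
$$\lambda v(h)=v(h-1)W(h-1,h),\qquad\omega(h)=\omega(h-1)W(h-1,h),$$
and $v(h)/\omega(h)$ is proportional to $\lambda^{-h}$. By the Perron–Frobenius theorem,
$$m_k(0,h)/m_k(0,0)\longrightarrow\lambda^{-h}\qquad(k\to\infty).$$

Choose an even $k\ge q$ so large that $W^k$ is positive and the $q$ numbers $m_k(0,h)$ are distinct. Every path of this length completes a lap, so these numbers exceed 1. By (5),
$$R_k\big((0,1),(h,b)\big)-1=\frac{b\rho^k\,(m_k(0,h)-1)}{1+b\rho^k}.$$
The sign of this quantity determines $b$, and its value then determines $h$. So (1) holds for every pair of distinct states, with $u=(0,1)$. Theorem 1(b) lowers the horizon to $n^2-n$, and Lemma 6 completes the proof of **(a)**. ∎

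### A.4 Proof of Theorem 3

The vectors $g_{c,\iota}$ are mutually orthogonal and have squared norm 4. Each $Y_c$ and $Z_c$ is orthogonal to every $g_{c',\iota}$, and all these vectors are orthogonal to $\mathbf 1$. Hence $M_\theta$ has zero row and column sums.

Each $F_{c,\iota}$ is a sum of disjointly supported vectors with entries in $[-1,1]$. Row $(c,\iota,y,z)$ of $M_\theta$ is $yzF_{c,\iota}^\top$. It follows that $P_\theta$ is doubly stochastic, with entries in $[\frac1{2n},\frac3{2n}]$. Both stationary laws are uniform, and
$$P_\theta^k=\frac1n\mathbf 1\mathbf 1^\top+\Big(\frac{M_\theta}{2n}\Big)^k.$$

We have $g_{c,\iota}^\top M_\theta=4F_{c,\iota}^\top$ and $Y_c^\top M_\theta=Z_c^\top M_\theta=0$. No $F_{c,\iota}$ involves a vector $g_{c',*}$, and only the vectors $F_{c,*}$ involve $\theta$. Therefore rows of $P_\theta^k$ with $\iota\ne*$ do not depend on $\theta$.

For $s=(c,*,y,z)$, induction on $k$ gives
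$$nP_\theta^k(s,t)=1+yz\,\epsilon_kG_k(t),\qquad\epsilon_k=\tfrac12(2/n)^{k-1},$$
where
$$G_k=\theta g_{c,w_k}+g_{c,d_k}+\theta Y_c\,\mathbf 1\{k>1,\ q\mid k-1\}+Z_c\,\mathbf 1\{k>1,\ p\mid k-1\}.\tag{7}$$

**(b)** Let $k\le pq$. By coprimality, the two indicators in (7) cannot both equal 1. We check that $R_k(s,t)$ depends only on the codes.

The code of $s$ shows whether $\iota=*$. If not, the ratio is 1. If so, the code determines $s$. The code also determines $t$ unless $t=(c',d_j,y',z')$, in which case it determines $c'$ and $y'$. There are then three cases.

- If $c'=c$, then $G_k(t)$ does not involve $\theta$, and the ratio is 1.
- If $c'\ne c$ and the first indicator is 0, the ratio is again 1.
- If $c'\ne c$ and the first indicator is 1, then $G_k(t)=\theta y'$, which the code determines for each $\theta$.

Lemma 7 applies with $k_0=pq$.

**(c)** For $k>pq$ we have $|\epsilon_kG_k|\le(2/n)^{pq}\le\frac12$. So Lemma 7 applies with $\tau=4(2/n)^{pq}$.

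**(a)** Take $k=pq+1$ and $u=(c,*,1,1)$, and write $\epsilon=\epsilon_k$. By (7),
$$\frac{P_{+1}^k(u,t)-P_{-1}^k(u,t)}{P_{+1}^k(u,t)+P_{-1}^k(u,t)}=\frac{\epsilon\,(g_{c,w_1}+Y_c)(t)}{1+\epsilon\,(g_{c,d_1}+Z_c)(t)}.$$
If the first coordinate of $t$ is $c$, this value lies in $\{0,\pm\epsilon\}$. If $t=(1-c,\iota,y,z)$, it equals $\epsilon y/(1+\epsilon z\delta_\iota)$. The latter values are pairwise distinct and lie outside $\{0,\pm\epsilon\}$.

Thus (1) separates each state with first coordinate $1-c$ from every other state. Using both values of $c$ proves Assumption 3, and Lemma 6 gives the statement about minimizers. ∎

### A.5 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Keep the law of $(k,x_t,x_{t+k})$, and redraw the label from its true conditional law given $k$ and the two codes under $\kappa$. Under this new distribution the posterior is a function of the codes, so $\kappa$ is optimal. The KL divergence from the true distribution to the new one is $\Delta_K(\kappa)\le2^{-n^2/6}$. By Pinsker's inequality, the laws of $T$ independent examples have total variation distance at most $\sqrt{T\Delta_K(\kappa)/2}$. This is at most $1/6$ for the stated range of $T$. ∎

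*Proof of Proposition 5.* Fix a score $f$ on pairs of states. On a possible transition, let $f$ be the true one-step posterior. On an impossible transition, let $f$ assign $1/4$ to each label. The posterior of $\pi_1$ is $5/7$ or $1/3$ on moves into position $0$, and $5/8$ or $3/8$ on all other moves.

Let $\hat\phi$ minimize the empirical mean of $-\log f(i\mid\phi(x_t),\phi(x_{t+1}))$ over $\Phi$. This loss lies in $[0,\log4]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the population excess of $\hat\phi$ over $\phi^*$ after $T$ examples is
$$\zeta=O\Big(\sqrt{\log(2|\Phi|/\delta)/T}\Big).$$

Call a transition *bad* if the score of its coded pair differs from its true posterior. The conditional excess loss is zero on a transition that is not bad. On a bad transition it is at least an absolute constant: it is either a KL divergence between two of the four posteriors, or at least $\log2$ when the coded pair is impossible. Each transition is therefore bad with probability $O(\zeta)$.

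In a stationary trajectory, one of the last $q$ transitions enters position $0$. Suppose none of these $q$ transitions is bad. At the most recent entry, the coded pair is a possible transition with score $5/7$ or $1/3$, so the coded position is also $0$. Every later coded pair is a possible transition that does not enter $0$, so the coded position increases by one at each step. The current coded position is thus correct.

A union bound gives position error $O(q\zeta)$, which is at most $\varepsilon$ at the stated sample size. ∎
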